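# Short proofs for the disjunctive rank and anti-rank of three families of acyclic coloring inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Braga and Marenco computed the disjunctive rank and anti-rank of the two-color, distinguished colors and prominent vertex inequalities of the acyclic coloring polytope, for an even cycle and at least three available colors. They left one case open. In the same setting, we give a short, self-contained proof of their six theorems on these families. One observation gives the upper bounds for the first two families, and the third family reduces to the second outside a single local configuration. We also settle the open case, confirming their conjecture that its rank is 1.

**Mathematics Subject Classification.** 90C10, 05C15.

**Keywords.** Acyclic coloring, disjunctive rank.

## 1. Introduction

A proper vertex coloring of a graph is *acyclic* if every cycle uses at least three colors. The notion is due to Grünbaum [8], and it appears in the estimation of sparse Hessian matrices [7]. Braga, Delle Donne and Marenco [3] modeled acyclic coloring as an integer program and found six families of facet-inducing inequalities. Further families were given in [6].

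One way to measure the distance between a valid inequality and the linear relaxation is the lift-and-project operator of Balas, Ceria and Cornuéjols (BCC) [1], which treats one variable at a time. The *disjunctive rank* is the least number of steps after which the inequality can hold. The *anti-rank* is the greatest number after which it can still fail.

Braga and Marenco [5], following their announcement [4], established formulas for both parameters for three of the six families. Their setting, and ours, is a cycle on $2m\ge4$ vertices with at least three colors. In the following summary, $p$ is the number of variables and $\mathcal D$ is a set of colors that enters the definition of the inequality.

| Inequality | Rank | Anti-rank | In [5] |
|---|---|---|---|
| two-color | $2$ | $p-(2m+1)$ | Thms. 4.2, 4.4 |
| distinguished colors, $\lvert\mathcal D\rvert=1$ | $0$ | $0$ | Thms. 4.6, 4.7 |
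| distinguished colors, $\lvert\mathcal D\rvert=2$ | $2$ | $p-(2m+1)$ | Thms. 4.6, 4.7 |
| distinguished colors, $\lvert\mathcal D\rvert\ge3$ | $\lvert\mathcal D\rvert$ | $p-5$ | Thms. 4.6, 4.7 |
| prominent vertex, $\mathcal D\ne\emptyset$ | $\lvert\mathcal D\rvert+1+\lfloor m/2\rfloor$ (†) | $p-5$ | Thms. 4.9, 4.11, Prop. 4.10 |
| prominent vertex, $\mathcal D=\emptyset$ | $1$ | $p-(2m+1)$ | open |

(†) For the 4-cycle with exactly three colors, the rank is 2 instead.

We prove the whole table, using no outside result except the standard description of the BCC operator. The other three families, whose values are stated without proof in [5], are not part of our results.

The only earlier proofs we know are those of [5], where each upper bound has its own case analysis. We instead describe the points that violate an inequality, and read both upper bounds from that description. Lemma 4.2 replaces the four analyses for the first two families. Lemma 4.5 applies the second family to the third, and replaces the nineteen cases used for the upper bounds in [5, Thms. 4.9 and 4.11]. For the lower bounds, many of our fractional points come from [5]. We obtain all but one type from a single construction, and add three variants that make the counting short.

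Section 2 restates the two parameters in terms of violating points. Section 3 presents the formulation and our two tools. Section 4 proves the theorems, and Section 5 closes with some remarks.

## 2. The BCC operator

Let $L\subseteq[0,1]^p$ be a polytope. Let $P_{\mathbb A}(L)$ be the result of applying the BCC operator successively to the variables in a set $\mathbb A$. The following description may be taken as its definition.

**Theorem 2.1** ([1]). $P_{\mathbb A}(L)=\operatorname{conv}\{z\in L:\text{ every variable in }\mathbb A\text{ is }0\text{ or }1\text{ at }z\}$.

**Definition 2.2** ([1, 5]). Consider an inequality valid for the integer points of $L$. Its *disjunctive rank* is the least size of a set $\mathbb A$ such that it is valid for $P_{\mathbb A}(L)$. Its *disjunctive anti-rank* is the greatest size of a set $\mathbb A$ such that it is not valid for $P_{\mathbb A}(L)$, or 0 if there is no such set.

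A *violator* is a point of $L$ at which the inequality fails. Let $F(z)$ be the set of variables that are fractional at $z$. A *transversal* is a set of variables that meets $F(z)$ for every violator $z$. By Theorem 2.1, the inequality is valid for $P_{\mathbb A}(L)$ exactly when $\mathbb A$ is a transversal. Hence, if a violator exists,

$$\text{rank}=\min\{|\mathbb A|:\mathbb A\text{ is a transversal}\},\qquad \text{anti-rank}=p-\min\{|F(z)|:z\text{ is a violator}\}.$$

This use of Theorem 2.1 is standard; see [5] and, for stable set polytopes, [2].

## 3. Integer programming formulation for acyclic coloring

Let $\mathbf C$ be the cycle $v_1v_2\dots v_{2m}$, where $m\ge2$ and indices are taken modulo $2m$. Its two *sides* are $O=\{v_1,v_3,\dots\}$ and $E=\{v_2,v_4,\dots\}$. Let $\mathcal T$ be the set of colors. We assume $|\mathcal T|\ge3$, since otherwise the relaxation below is empty.

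There is an *assignment variable* $x_{vc}$ for each vertex $v$ and color $c$, and a *color variable* $w_c$ for each color $c$. We say that these variables *have color* $c$. In total there are $p=(2m+1)|\mathcal T|$ variables. For $S\subseteq\mathbf C$ and $K\subseteq\mathcal T$ we write

$$x(S,K)=\sum_{v\in S}\sum_{c\in K}x_{vc},\qquad X(K)=x(\mathbf C,K),\qquad w(K)=\sum_{c\in K}w_c,$$

omitting braces around singletons. The linear relaxation $L$ of the model in [3, 5] consists of the points $(x,w)\in[0,1]^p$ with

$$x(v,\mathcal T)=1\qquad\text{for each vertex }v,\tag{3.1}$$

$$x_{uc}+x_{vc}\le w_c\qquad\text{for each edge }uv\text{ and color }c,\tag{3.2}$$

$$X(c)+X(c')\le2m-1\qquad\text{for all colors }c\ne c'.\tag{3.3}$$

Adding (3.2) along a matching gives

$$x(S,c)\le\tfrac12|S|\,w_c\qquad\text{if }S\text{ is the vertex set of a matching}.\tag{3.4}$$

In particular, $X(c)\le mw_c$.

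Our tool for upper bounds is the following notion. Given a positive integer $\alpha$, a color $c$ is *$\alpha$-overloaded* at a point of $L$ if $w_c<1$ and $X(c)>\alpha w_c$.

**Lemma 3.1.** *If $c$ is $\alpha$-overloaded at $z$, then $w_c\in F(z)$ and $|F(z)|\ge2\alpha+3$.*

*Proof.* Every vertex has $x_{vc}\le w_c<1$. So $X(c)>\alpha w_c$ forces $w_c>0$, and forces $x_{vc}$ to be fractional for at least $\alpha+1$ vertices. By (3.1), each of these vertices carries a second fractional variable. □

The bound (3.4) and the pairing of fractional variables are also used in [5, Lem. 3.1].

Our tool for lower bounds is a perturbed 2-coloring. Choose distinct colors $i,j,k$, a side $S$, a set $Q\subseteq S$ and $\lambda\in(0,1)$. Give color $j$ to $S$ and color $i$ to the other side. At each vertex of $Q$, move the amount $\lambda$ from color $j$ to color $k$. Put $w_i=w_j=1$ and $w_k=\lambda$, and set the other color variables to 0. We need two instances:

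- $\mathrm{Light}(i,j,k;Q)$, where $|Q|\ge2$ and $\lambda=1/|Q|$, so that $X(k)=1$;
- $\mathrm{Heavy}(i,j,k;S)$, where $Q=S$ and $\lambda=1-1/m$, so that $X(j)=1$.

Both points lie in $L$. Each color stays on one side, which gives (3.2). The nonzero totals $X(c)$ are $m$, $m-1$ and $1$, which gives (3.3). In both cases

$$F(z)=\{w_k\}\cup\{x_{vj},x_{vk}:v\in Q\}.\tag{3.5}$$

Points of these forms appear in Figures 4–8, 10 and 11 of [5].

## 4. Disjunctive rank and anti-rank of the three families

### 4.1. The two-color and distinguished colors inequalities

**Definition 4.1.** Let $\emptyset\ne\mathcal D\subseteq\mathcal T$. The *distinguished colors inequality* is

$$X(\mathcal D)\le2m-3+w(\mathcal D).\tag{4.1}$$

When $|\mathcal D|=2$, the *two-color inequality* is

$$X(\mathcal D)\le1+(m-1)\,w(\mathcal D).\tag{4.2}$$

For $|\mathcal D|=2$, the first right-hand side exceeds the second by $(m-2)(2-w(\mathcal D))\ge0$. So every violator of (4.1) then violates (4.2).

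**Lemma 4.2.** *At a violator of (4.1), some color of $\mathcal D$ is $1$-overloaded. At a violator of (4.2), some color of $\mathcal D$ is $(m-1)$-overloaded.*

*Proof.* Both inequalities have the form $\sum_{c\in\mathcal D}(X(c)-\alpha w_c)\le\beta$, with $(\alpha,\beta)=(1,2m-3)$ or $(m-1,1)$. Suppose that exactly $q$ colors of $\mathcal D$ have $w_c=1$. The sum of $X(c)$ over these colors is at most $0$, $m$, $2m-1$ or $2m$, according as $q=0$, $q=1$, $q=2$ or $q\ge3$. Each bound is at most $\beta+\alpha q$. These colors therefore contribute at most $\beta$, and at a violator some other color of $\mathcal D$ contributes a positive term. □

**Theorem 4.3.** *The two-color inequality has rank $2$ and anti-rank $p-(2m+1)$. The distinguished colors inequality has*

1. *rank and anti-rank $0$, if $|\mathcal D|=1$;*
2. *rank $2$ and anti-rank $p-(2m+1)$, if $|\mathcal D|=2$;*
3. *rank $|\mathcal D|$ and anti-rank $p-5$, if $|\mathcal D|\ge3$.*

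*Proof.* If $\mathcal D=\{d\}$, there is no violator, since $X(d)-w_d\le m-1\le2m-3$. Assume $|\mathcal D|\ge2$.

*Upper bounds.* By Lemmas 3.1 and 4.2, $\{w_d:d\in\mathcal D\}$ is a transversal and every violator has $|F(z)|\ge5$. When $|\mathcal D|=2$, a violator of either inequality violates (4.2), so it has $|F(z)|\ge2m+1$.

*Lower bounds.* It suffices to treat (4.1). If $i,k\in\mathcal D$, then $\mathrm{Heavy}(i,j,k;S)$ is a violator. Indeed, the pair $(X(\mathcal D),w(\mathcal D))$ equals $(2m,3-\frac1m)$ if $j\in\mathcal D$, and $(2m-1,2-\frac1m)$ otherwise. This point has $2m+1$ fractional variables. If $i,j,k\in\mathcal D$ and $|Q|=2$, then $\mathrm{Light}(i,j,k;Q)$ gives the pair $(2m,\frac52)$, so it is a violator with 5 fractional variables. This settles the anti-ranks.

Now let $\mathbb B$ be a set of fewer than $|\mathcal D|$ variables. Some color $k\in\mathcal D$ is absent from $\mathbb B$. Let $J=\mathcal D\setminus k$ if $|\mathcal D|\ge3$, and let $J$ consist of one color outside $\mathcal D$ if $|\mathcal D|=2$. The sets $\{x_{vj}:v\in S\}$, with $j\in J$ and $S$ a side, are disjoint, and there are $2(|\mathcal D|-1)>|\mathbb B|$ of them. Choose one that misses $\mathbb B$, and choose $i\in\mathcal D\setminus\{j,k\}$. By (3.5), the violator $\mathrm{Heavy}(i,j,k;S)$ shows that $\mathbb B$ is not a transversal. □

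### 4.2. The prominent vertex inequalities

**Definition 4.4.** Let $a,b$ be distinct colors (called $c_0,c_1$ in [5]), and partition the other colors into two possibly empty sets $\mathcal D$ and $\mathcal R$. The *prominent vertex inequality* is

$$x(\mathbf C\setminus v_2,a)+x(E,\mathcal D\cup a)\le mw_a+w(\mathcal D)+x(O,\mathcal R)+m-2.\tag{4.3}$$

Put $K=\mathcal D\cup a$, $E'=E\setminus v_2$ and $r=\lfloor m/2\rfloor$. By (3.1), $x(E,K)=m-x(E,\mathcal R)-x(E,b)$. So on $L$ the inequality is equivalent to

$$s+t\ge2,\qquad\text{where}\quad s=mw_a-x(\mathbf C\setminus v_2,a),\quad t=w(\mathcal D)+X(\mathcal R)+x(E,b).\tag{4.4}$$

For $u\in O$, the set $\mathbf C\setminus\{v_2,u\}$ is the vertex set of a matching, so (3.4) gives

$$x_{ua}\ge w_a-s\qquad\text{for every }u\in O.\tag{4.5}$$

**Lemma 4.5.** *At a violator of (4.3), either some color of $K$ is $1$-overloaded, or the assignment variables of color $a$ are fractional at some $v\in E'$ and at both of its neighbors.*

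*Proof.* Suppose that no color of $K$ is 1-overloaded. We may raise $w_b$ to 1, since this keeps the point in $L$ and affects neither (4.3) nor the conclusion. By Lemma 4.2, the point then satisfies (4.1) for both color sets $K\cup b$ and $K$.

For $K\cup b$, inequality (4.1) says $w_a+w(\mathcal D)+X(\mathcal R)\ge2$. Hence $w_a+t\ge2>s+t$, that is, $s<w_a$. It follows that $X(a)>(m-1)w_a\ge w_a$, so $w_a=1$ because $a$ is not 1-overloaded. Also, by (4.5), $x_{ua}>0$ for every $u\in O$.

If $x(E',a)=0$, the left-hand side of (4.3) is at most $X(K)$. By (4.1) for $K$, this is at most $2m-2+w(\mathcal D)$, so (4.3) would hold. Thus $x_{va}>0$ for some $v\in E'$. Color $a$ is now positive at $v$ and at both neighbors, and (3.2) makes all three values fractional. □

**Theorem 4.6.** *Let $\mathcal D\ne\emptyset$. The anti-rank of (4.3) is $p-5$. Unless $m=2$ and $|\mathcal T|=3$, its rank is $|\mathcal D|+1+\lfloor m/2\rfloor$.*

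*Proof. Upper bounds.* By Lemmas 3.1 and 4.5, every violator has at least 5 fractional variables, since the second alternative gives 6 by (3.1). Each vertex of $E'$ has a neighbor among $v_5,v_9,\dots,v_{4r+1}$. So the same lemmas show that

$$\{w_c:c\in K\}\cup\{x_{v_{4q+1}a}:1\le q\le r\}\tag{4.6}$$

is a transversal. Its size is $|\mathcal D|+1+r$.

*Lower bounds.* In the following table $d\in\mathcal D$, and $h$ is any color different from the other two in its row. All five points have $s+t<2$, so they are violators.

| | Point | $s$ | $t$ |
|---|---|---|---|
| (A) | $\mathrm{Light}(a,b,d;Q)$, with $Q\subseteq O$, $\lvert Q\rvert=2$ | $1$ | $\frac12$ |
| (B) | $\mathrm{Light}(d,b,a;Q)$, with $Q\subseteq O$, $\lvert Q\rvert=r+1$ | $\frac m{r+1}-1$ | $1$ |
| (C) | $\mathrm{Heavy}(a,h,d;E)$ | $0$ | $2-\frac1m$ |
| (D) | $\mathrm{Heavy}(b,h,a;E)$ | $1-\frac1m$ | $1$ |
| (E) | $z^v$, with $v\in E'$ | $\frac12$ | $1$ |

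In (C) and (D) we have $w_h=X(h)=x(E,h)=1$, so $h$ contributes exactly 1 to $t$ whichever color it is.

The point $z^v$ is taken from [5, Fig. 9]. Give color $a$ to $O$ and color $d$ to $E$. Move $\frac12$ from $d$ to $a$ at $v$, and move $\frac12$ from $a$ to $b$ at both neighbors of $v$. Put $w_a=w_b=w_d=1$ and set the other color variables to 0. Constraints (3.1) and (3.2) hold, and so does (3.3), because $X(a)=X(d)=m-\frac12$ and $X(b)=1$.

Point (A) has 5 fractional variables, which settles the anti-rank. For the rank, let $\mathbb B$ be a transversal. We show that $|\mathbb B|\ge|\mathcal D|+1+r$.

Suppose first that $w_c\in\mathbb B$ for all $c\in K$. By (E), for each of the $m-1$ vertices of $E'$, the set $\mathbb B$ contains an assignment variable at that vertex or at a neighbor. One variable serves at most two vertices of $E'$. So $\mathbb B$ has at least $\lceil(m-1)/2\rceil=r$ assignment variables, as required.

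Otherwise, let $\mathbb B_1$ consist of the assignment variables of $\mathbb B$ at vertices of $O$, and let $\mathbb B_2=\mathbb B\setminus\mathbb B_1$. If $w_d\notin\mathbb B$ for some $d\in\mathcal D$, then letting $Q$ vary in (A) gives $|\mathbb B_1|\ge m-1$. If $w_a\notin\mathbb B$, then (B) likewise gives $|\mathbb B_1|\ge m-r$. Either way $|\mathbb B_1|\ge r$, so we may assume $|\mathbb B_2|\le|\mathcal D|$.

Two colors of $\mathcal D\cup\{a,b\}$ are then absent from $\mathbb B_2$. One of them is $a$, since otherwise they could serve as $d$ and $h$ in (C), and $\mathbb B$ would miss that violator. By (D), $\mathbb B_2$ therefore contains an assignment variable of every color in $\mathcal D\cup\mathcal R$. Hence $|\mathbb B_2|=|\mathcal D|$, $\mathcal R=\emptyset$, and $\mathbb B$ contains no color variable.

It remains to see that $|\mathbb B_1|\ge r+1$. For $m\ge3$, (A) gives $|\mathbb B_1|\ge m-1\ge r+1$. For $m=2$, the hypothesis $|\mathcal T|>3$ provides distinct $d,d'\in\mathcal D$. Take $\mathrm{Light}(d,d',a;O)$ and lower $w_{d'}$ to $\frac12$. This point is still in $L$ and has $(s,t)=(0,\frac32)$. So $\mathbb B_1$ contains a variable of color $a$ or $d'$. By (A), it also contains one of color $b$ or $d$. Thus $|\mathbb B_1|\ge2=r+1$. □

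**Remark 4.7.** The proof in [5] uses the vertices $v_{4q-1}$ where (4.6) has $v_{4q+1}$. The change is needed for odd $m$, because the former choice then misses the violator $z^{v_{2m}}$.

### 4.3. The remaining prominent vertex inequalities

The six theorems of [5] listed in the introduction are now proved. We add the two cases that complete the table. The first is stated without proof in [5, Prop. 4.10].

**Proposition 4.8.** *If $m=2$, $\mathcal T=\{a,b,d\}$ and $\mathcal D=\{d\}$, then (4.3) has rank $2$.*

*Proof.* The violators (A) and (D) have no fractional variable in common, so the rank is at least 2. Conversely, take a point of $L$ at which $x_{v_1b}$ and $x_{v_4d}$ are integral. We show that it satisfies (4.3).

If one of these variables is 1, then (3.1) and (3.2) force $v_1$ and $v_4$ to be integrally colored with two different colors. The third color $c$ is confined to the edge $v_2v_3$, so $w_c\ge X(c)\ge1$ by (3.2) and (3.3). All color variables equal 1 and $E'=\{v_4\}$, so neither alternative of Lemma 4.5 occurs.

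If both are 0, then $x_{v_1d}+x_{v_4b}=2-x_{v_1a}-x_{v_4a}\ge1$. Using $s\ge x_{v_2a}$ and $w_d\ge x_{v_1d}+x_{v_2d}$, we get $s+t\ge x(v_2,\mathcal T)+x_{v_1d}+x_{v_4b}\ge2$. □

The rank in the next theorem was conjectured in [5, Sect. 4.3].

**Theorem 4.9.** *If $\mathcal D=\emptyset$, then (4.3) has rank $1$ and anti-rank $p-(2m+1)$.*

*Proof.* Point (D), with $h\in\mathcal R$, is a violator with $2m+1$ fractional variables. It therefore suffices to show that every violator $z$ has $x_{v_4a}\in F(z)$ and $|F(z)|\ge2m+1$. A violator satisfies

$$X(a)+x(E',a)>mw_a+m-2.$$

Since $X(a)\le mw_a$, we have $x(E',a)>m-2$. So color $a$ is positive at all $m-1$ vertices of $E'$, including $v_4$.

If $w_a<1$, then $x_{v_4a}$ is fractional. Moreover $x(E',a)\le m-2+w_a$, so $X(a)>(m-1)w_a$, and Lemma 3.1 gives $|F(z)|\ge2m+1$.

If $w_a=1$, note that $t\ge X(\mathcal R)\ge1$ by (3.3), so $s<1$. By (4.5), color $a$ is positive on $O$ as well. By (3.2), it is fractional along the whole path $\mathbf C\setminus v_2$. Hence $x_{v_4a}\in F(z)$ and $|F(z)|\ge2(2m-1)\ge2m+1$. □

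## 5. Conclusions and open problems

On an even cycle with at least three colors, the rank and anti-rank of the three families are now known for all parameters. In the six theorems of [5], every violation comes from an overloaded color or from a color that is fractional on three consecutive vertices.

Two questions remain.

- The other three families in [5] still call for written proofs, and at least one announced value needs correction. The *reinforced two-color inequality* is $x(\mathbf C\setminus v_1,a)+x(O,\{a,b\})\le m+(m-1)w_a$. Give color $a$ to $E$ and color $b$ to $O$. Move $\frac12$ from $b$ to $a$ at $v_3$, move $\frac12$ from $a$ to a third color at $v_2$ and $v_4$, and set all color variables to 1. This point lies in $L$, as $z^v$ does. Its left-hand side is $2m-\frac12>2m-1$, and it has six fractional variables. So the anti-rank is at least $p-6$, which for $m\ge3$ exceeds the value $p-(2m+1)$ stated in [5, Thm. 4.13].
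- Braga and Marenco also ask for the ranks under other lift-and-project operators and for the Chvátal rank. Our arguments depend on Theorem 2.1 and do not determine these.
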